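# The Value of Overlapping Validation Sets for Nearly Uniform Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearly uniform validation (Bax, 2008) trains a classifier on each of the $n$ size-$q$ subsets of $m$ examples and validates it on the $p=m-q$ examples left out. The probability that at least $k$ classifiers pass validation while having error at least $\varepsilon$ is at most $\min\{1,(n/k)(1-\varepsilon)^p\}$. Bax asked whether the overlap among the validation sets permits better bounds. This paper studies the worst case over distributions and training methods.

For $k\le n/2$, the bound is tight within a factor of 22. For $k$ near $n$, its exponent can be improved. As $p\to\infty$ and $k/n\to1$, the worst-case probability is $(1-\varepsilon)^M+o(1)$, where

$$M=\binom ms\Big/\binom q{s-1},\qquad s=\lfloor m/p\rfloor .$$

For $k=n$, the exponent $M$ is also asymptotically exact whenever $p\to\infty$ and $\varepsilon p=o(p^{1/8})$. The number $M$ equals $m$ when $q<m/2$. The ratio $M/p$ is always below $e$, and it tends to $e$ as $p\to\infty$ and $q/m\to1$.

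**Keywords:** nearly uniform, error bound, lower bound, cross-validation, compression

## 1. Introduction

Compression-based error bounds (Littlestone and Warmuth, 1986) validate one classifier for each subset of a given size, using the examples outside that subset. Bax (2008) strengthened them by tolerating some misvalidations. His Theorem 3 bounds the probability of $k$ or more misvalidations by Markov's inequality. That argument ignores how the validation sets are related, although they share many examples and each classifier is validated on the training examples of others. Bax asked in his Section 9 whether this pattern constrains the joint distribution of misvalidations enough to improve the bounds.

The answer depends on $k$. If $k$ is at most half the number $n$ of classifiers, an example attains Bax's bound within a constant factor. If $k$ is almost $n$ and the validation sets are large, the overlap helps, and we determine by how much. At any fixed confidence level, the overlapping validation sets then act like a single holdout set of $M$ examples. When fewer than half the examples are used for training, $M$ is the whole sample size. When almost all are used, $M$ is about $e$ times the size of one validation set. A training method based on a random hypergraph shows that no larger value is possible.

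Later work on compression (Bousquet et al., 2020; Hanneke and Kontorovich, 2021; Campi and Garatti, 2023) assumes that many subsets produce the same output. Paccagnan and Tirlea (2026) prove that the upper bound of Campi and Garatti is tight under its assumptions. Here, as in Bax's Theorem 3, the classifiers may all differ.

For cross-validation, Blum et al. (1999) show that averaging over folds improves on the moments of a single holdout estimate, and Nachum et al. (2026) give lower bounds on mean-squared error. For $q=1$ and a symmetric error relation, our problem with $k=n$ is to maximize the number of independent sets of a given size in a graph of given minimum degree (Gan et al., 2015; Chase, 2020). For general $q$, we know of no earlier improvement on Bax's bound.

Section 2 states the problem. Section 3 gives the example for $k$ well below $n$. Section 4 introduces $M$ and proves bounds that hold at every sample size. Section 5 proves the matching upper bounds, ending with the main result, Theorem 8. Section 6 converts the results to error bounds, and Section 7 lists open questions.

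## 2. Definitions, Notation, and Goals

Let $Z_1,\dots,Z_m$ be i.i.d. labeled examples with distribution $D$. Fix $1\le q<m$ and $0<\varepsilon<1$. Write

$$[m]=\{1,\dots,m\},\qquad p=m-q,\qquad n=\binom mq .$$

The letter $T$ always denotes a size-$q$ subset of $[m]$.

A *scheme* specifies, for each $T$, a measurable rule that produces a classifier $g_T$ from the examples indexed by $T$. Different sets $T$ may use different rules. Let $B_T$ be the set of labeled examples that $g_T$ misclassifies, so the error of $g_T$ is $D(B_T)$.

A *conflict* is a pair $(T,i)$ with $i\notin T$ and $Z_i\in B_T$. It *lies in* a set of indices if $T\cup\{i\}$ does. Say that $T$ *passes* if there is no conflict $(T,i)$. Say that $T$ is *misvalidated* if it passes and $D(B_T)\ge\varepsilon$.

The goal is to determine, for $1\le k\le n$,

$$\Delta_k=\Delta_k(m,q,\varepsilon)=\sup P[\text{at least }k\text{ sets }T\text{ are misvalidated}],$$

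where the supremum is over distributions and schemes. Allowing a random seed does not change $\Delta_k$, since the seed can be fixed. Theorem 3 of Bax (2008) gives

$$\Delta_k\le\delta_0,\qquad\text{where }\delta_0=\frac nk(1-\varepsilon)^p. \tag{1}$$

## 3. When Overlap Does Not Help

The following example uses classifiers with independent errors, as in standard tightness examples for Occam bounds (see Langford, 2005).

**Theorem 1** *For all $m,q,k,\varepsilon$,*

$$\Delta_k\ge\frac1{11}\min\left\{1,\left(1-\frac kn\right)\delta_0\right\}.$$

*If $k=1$, then $\Delta_k\ge1-e^{-\delta_0}$. If $k\to\infty$ and $n/k\to\infty$, then $\Delta_k\ge(1-o(1))(1-e^{-\delta_0})$.*

**Proof** Let every label be 0, and let each input consist of $N$ independent bits, each equal to 1 with probability $\varepsilon$. A classifier that outputs one specified bit has error $\varepsilon$. For $k=1$, give each $T$ its own bit. The misvalidations are then independent, so

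$$\Delta_1\ge1-(1-(1-\varepsilon)^p)^n\ge1-e^{-\delta_0}.$$

For the other statements, take $y\ge0$ and $N=1+\lfloor y(1-\varepsilon)^{-q}\rfloor$. Let $\Lambda_T$ be the set of bits that vanish on all examples indexed by $T$. Let $g_T$ output a uniformly random bit from $\Lambda_T$, chosen independently for each $T$. If $\Lambda_T$ is empty, use any bit.

Some bit vanishes on the entire sample with probability

$$1-(1-(1-\varepsilon)^m)^N\ge1-\exp(-y(1-\varepsilon)^p). \tag{2}$$

Condition on bit $\ell$ being the first such bit. The other bit positions remain mutually independent, and each belongs to a given $\Lambda_T$ with probability at most $(1-\varepsilon)^q$. So

$$Y=\frac1n\sum_T(|\Lambda_T|-1)$$

is a sum of independent variables in $[0,1]$, one for each other bit, and $\operatorname{Var}Y\le EY\le y$.

Let $X$ count the sets $T$ that choose bit $\ell$. All of them are misvalidated. Given the sample, $X$ is a sum of independent indicators. By convexity, its mean satisfies

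$$\sum_T\frac1{|\Lambda_T|}\ge\frac n{1+Y}.$$

Take $y=(n/k-1)/2$. By Markov's inequality, this mean is at least $k$ with probability at least $1/2$. A sum of independent indicators whose mean is at least an integer $k$ is at least $k$ with probability at least $1/2$ (Jogdeo and Samuels, 1968). So $\Delta_k$ is at least one quarter of (2). The first statement follows from

$$\tfrac14(1-e^{-x/2})\ge\tfrac1{11}\min\{1,x\}\qquad(x\ge0).$$

For the last statement, fix a small $\theta>0$ and take $y=(1-2\theta)n/k$. By Chebyshev's inequality, $1+Y\le(1-\theta)n/k$ with probability tending to one. Given this, Chebyshev's inequality shows that $X\ge k$ with probability tending to one. By concavity, (2) is at least $(1-2\theta)(1-e^{-\delta_0})$. Let $\theta\to0$. ■

So for $k\le n/2$, no analysis of the overlap can lower $\min\{1,\delta_0\}$ by more than a factor of 22.

## 4. The Effective Number of Validation Examples

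Define

$$M_s=\binom ms\Big/\binom q{s-1},\qquad M=\min_{1\le s\le q+1}M_s,\qquad A(\alpha)=\max_{s=1,2,\dots}s\alpha^{s-1}.$$

The function $A$ is continuous on $[0,1)$, and it equals 1 on $[0,1/2]$. Note that

$$\frac m{M_s}=s\binom q{s-1}\Big/\binom{m-1}{s-1}. \tag{3}$$

The ratio of binomial coefficients in (3) is the probability that a random size-$q$ subset of $m-1$ indices contains $s-1$ given indices.

**Theorem 2** *The minimum defining $M$ is attained at $s=\lfloor m/p\rfloor$, and $p\le M<ep$. If $m\to\infty$ and $q/m\to\alpha<1$, then $M/m\to1/A(\alpha)$. If $p\to\infty$ and $q/m\to1$, then $M/p\to e$.*

**Proof** The ratio

$$\frac{M_{s+1}}{M_s}=\frac{s(m-s)}{(s+1)(q-s+1)}$$

is at least one exactly when $sp\ge q+1$. So the minimum is at $\lceil(q+1)/p\rceil=\lfloor m/p\rfloor$.

The number $p/M_s$ is the probability that a random size-$s$ subset of $[m]$ meets a fixed size-$p$ set exactly once. Hence $M\ge p$. Averaging this probability over $s\sim\mathrm{Binomial}(m,1/p)$ gives $(1-1/p)^{p-1}>1/e$. Hence $M<ep$.

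Let $\alpha'=q/(m-1)$. By (3), $m/M\le A(\alpha')$. Evaluating (3) at the least $s$ that attains $A(\alpha)$ gives the reverse inequality in the limit. For the last statement, use $A(\alpha')\le1/(e\alpha'(1-\alpha'))$ and $1-\alpha'=(p-1)/(m-1)$. ■

The next example limits what can be gained from the overlap.

**Theorem 3** *For all $m,q,k,\varepsilon$,*

$$\Delta_k\ge\Delta_n\ge(1-\varepsilon)^M.$$

**Proof** Let $s=\lfloor m/p\rfloor$, take $\varepsilon<\varepsilon'<1$, and define $w$ by

$$(1-w)^{\binom q{s-1}}=1-\varepsilon'.$$

Let inputs be uniform on $[N]$, with label 0. Make each size-$s$ subset of $[N]$ an *edge* independently with probability $w$. Let $g_T(x)=1$ exactly when $x$ is not a training input and $x$ forms an edge with some $s-1$ training inputs.

Let $N\to\infty$. The $m$ inputs are distinct with probability tending to one. Given distinct inputs, $g_T$ errs independently at each non-training input with probability $\varepsilon'$. So all $n$ classifiers have error at least $\varepsilon$ with probability tending to one.

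Every $T$ passes if the sample contains no edge. Given distinct inputs, this has probability

$$(1-w)^{\binom ms}=(1-\varepsilon')^M.$$

Let $\varepsilon'$ decrease to $\varepsilon$. ■

Once the edges are fixed, this is a single deterministic training method. It ignores the order of its examples and makes no training errors.

The same number $M$ appears in an upper bound. The proof is a leave-one-out double count, in the spirit of the sampling lemma of Gärtner and Welzl (2001).

**Theorem 4** *For any scheme, let $\mathcal P$ be the event that every $T$ passes, and let $\bar e$ be the average error of the $n$ classifiers. Then*

$$M\,E[\bar e\,1_{\mathcal P}]\le1-P[\mathcal P].$$

*Consequently, $\Delta_n\le1/(1+\varepsilon M)$.*

**Proof** Let $\mathcal P_i$ be the event that no conflict lies in $[m]\setminus\{i\}$. Let $\varphi_i$ be the fraction of the sets $T\not\ni i$ for which $Z_i\in B_T$. On $\mathcal P$, every $\varphi_i$ is zero.

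Suppose $\mathcal P$ fails and $\mathcal P_i$ holds for exactly $s\ge1$ indices $i$. Every conflict involves all $s$ of them, so $s\le q+1$. For each such $i$, every $T$ counted by $\varphi_i$ contains the other $s-1$. By (3), $s\varphi_i\le m/M_s\le m/M$. So in all cases

$$\sum_i1_{\mathcal P_i}\varphi_i\le\frac mM(1-1_{\mathcal P}). \tag{4}$$

The event $\mathcal P_i$ contains $\mathcal P$ and does not depend on $Z_i$. Integrating over $Z_i$ turns $\varphi_i$ into the average of $D(B_T)$ over $T\not\ni i$. So the left side of (4) has expectation at least $mE[\bar e1_{\mathcal P}]$. This proves the first statement.

If all sets are misvalidated with probability $\delta$, then the first statement gives $M\varepsilon\delta\le1-\delta$. ■

For fixed $m$ and $q$, Theorems 3 and 4 give $\Delta_n=1-M\varepsilon+O(\varepsilon^2)$.

## 5. Matching Upper Bounds

Theorem 4 compares samples that have no conflicts with samples whose conflicts can be removed by deleting one example. This section deletes $j$ examples instead, to obtain further terms $(\varepsilon M)^j/j!$ of the exponential series. The difficulty is to show that few different deletions work for the same sample.

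Sections 5.1 and 5.2 concern sequences of problems with $m\to\infty$ and $q/m\to\alpha<1$. Write $\lambda=\varepsilon m$. Fix constants $a\in(\alpha,1)$ and $\theta\in(0,1/5)$ with $\alpha<a(1-2\theta)$.

We use a set $H\subset[m]$ of size $h=\lfloor(1-\theta)m\rfloor$. For large $m$, any set $\Omega$ obtained by removing at most $\theta m+o(m)$ indices from $H$ satisfies $q\le a|\Omega|$. A random $T\subseteq\Omega$ then contains $s$ given indices with probability at most $a^s$.

### 5.1 All Classifiers Misvalidated

Step 5 of the next proof uses the minimal-fragment count of Alweiss et al. (2021) and Park and Pham (2024).

**Theorem 5** *If $q/m\to\alpha<1$, $\lambda\to\infty$, and $\lambda=o(m^{1/8})$, then*

$$\Delta_n\le\exp\left(-(1-o(1))\frac\lambda{A(\alpha)}\right).$$

**Proof** Let $\mathcal E$ be the event that every $T$ is misvalidated. Set

$$b=2/\theta,\qquad x=(1-\theta)\varepsilon/A(a),\qquad j=\lfloor hx\rfloor .$$

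Then $j\to\infty$ and $j=o(m^{1/8})$. Fix an integer $s_0$ with $ba^{s_0}\le\theta$.

Say that $K\subseteq H$ *repairs* the sample if no conflict lies in $H\setminus K$. Let $N$ be the number of repairing sets of size $j$. For $|K|=j$, let $\mathcal E_K$ be the event that

- $K$ repairs the sample,
- every $T\subseteq H\setminus K$ has $D(B_T)\ge\varepsilon$, and
- the union of these sets $B_T$ has measure at most $b\varepsilon$.

This event depends only on the examples indexed by $H\setminus K$.

On $\mathcal E$, the examples outside $H$ all avoid $\bigcup_{T\subseteq H}B_T$. If that union has measure above $b\varepsilon$, they do so with probability at most $e^{-b\varepsilon\theta m}=e^{-2\lambda}$. So $P[\mathcal E_K]\ge P[\mathcal E]-e^{-2\lambda}$.

We will show that for large $m$, on $\mathcal E_K$,

$$E[\,1/N\mid Z_i,\ i\in H\setminus K\,]\ge x^j/2. \tag{5}$$

The sum of $1/N$ over the repairing sets of size $j$ is at most one. So (5) implies

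$$1\ge\frac12\binom hjx^j\left(P[\mathcal E]-e^{-2\lambda}\right).$$

By Stirling's formula,

$$\binom hjx^j\ge(1-j/h)^j\frac{j^j}{j!}=e^{(1-o(1))j}.$$

Also $j\sim(1-\theta)^2\lambda/A(a)$. The theorem follows by letting $\theta\to0$ and $a\to\alpha$.

To prove (5), fix $K$ and the examples indexed by $\Gamma=H\setminus K$, with $\mathcal E_K$ holding. All constants below depend only on $a$ and $\theta$.

*Step 1: Pivots.* For an example $y$ and $U\subseteq\Gamma$, a *witness* for $y$ outside $U$ is a set $T\subseteq\Gamma\setminus U$ with $y\in B_T$. Let $S(y,U)$ be the intersection of these witnesses, or $\Gamma$ if there are none. Call its elements *pivots*. This set grows with $U$. Define

$$v(y,U)=\max\{0,\ s_0-|S(y,U)|\}.$$

Then $\int v(y,U)\,dD(y)\le s_0b\varepsilon$. Say that $G\subseteq\Gamma$ *disturbs $y$ at $U$* if $v(y,U\cup G)<v(y,U)$.

For every $U$ and $d>0$, there is a set $U'\supseteq U$ with $|U'\setminus U|\le d$ such that

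$$D\{y:G\text{ disturbs }y\text{ at }U'\}\le s_0b\varepsilon|G|/d\quad\text{for all }G\subseteq\Gamma. \tag{6}$$

To see this, choose $U'\supseteq U$ to minimize

$$\int v(y,U')\,dD(y)+s_0b\varepsilon|U'|/d.$$

Comparison with $U$ gives the size bound. Comparison with $U'\cup G$ gives (6), because $v$ is integer-valued.

Apply this with $U=\emptyset$ and $d=\theta m$, and call the result $U_0$. Write $\Omega=\Gamma\setminus U_0$ and $S(y)=S(y,U_0)$.

*Step 2: A change of measure.* Let $\nu$ have density $1/(1+|S(y)|)$ with respect to $D$ where $|S(y)|<s_0$, and density zero elsewhere. Write $\|\nu\|$ for its total mass.

For a random $T\subseteq\Omega$, we have $P_T[y\in B_T]\le a^{|S(y)|}$, and this probability vanishes outside a set of measure at most $b\varepsilon$. Therefore

$$\varepsilon\le\int P_T[y\in B_T]\,dD(y)\le A(a)\|\nu\|+b\varepsilon a^{s_0}.$$

So $\|\nu\|\ge x$.

Now draw the missing examples $Z_i=y_i$, $i\in K$, independently from $\nu/\|\nu\|$. The left side of (5) is at least

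$$\|\nu\|^j\;P\Big[N\le\prod_{i\in K}(1+|S(y_i)|)\Big]. \tag{7}$$

It suffices to show that the probability in (7) tends to one. Under the new distribution, (6) bounds the probability of disturbance by $c_1|G|/d$, where $c_1=s_0bA(a)/(1-\theta)$.

*Step 3: Two likely events.* Let $\pi=m^{-1/8}$. Independently of the $y_i$, form $V\subseteq\Omega$ by including each index independently with probability $\pi$. Apply (6) with $U=U_0\cup V$ and $d=\pi m$, and call the result $U_1$. With probability $1-o(1)$, both of the following hold.

(i) The sets $S(y_i)$ are pairwise disjoint.

(ii) The set $U_1\setminus U_0$ disturbs no $y_i$ at $U_0$.

Indeed, if $S(y_i)$ meets $S(y_{i'})$, then it disturbs $y_{i'}$ at $U_0$. So (i) fails with probability $O(j^2/m)$. Since $E|U_1\setminus U_0|\le2\pi m$, (ii) fails with probability $O(j\pi)$.

*Step 4: Other repairing sets.* Assume (i) and (ii). If every repairing set of size $j$ meets each of the $j$ disjoint sets $\{i\}\cup S(y_i)$, then the event in (7) holds. Otherwise, take a repairing set $G$ of size $j$ for which

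$$I=\{i\in K:G\cap(\{i\}\cup S(y_i))=\emptyset\}$$

is nonempty. Let $Q=\bigcup_{i\in K\setminus I}S(y_i)$. By (i), $G$ has at least $j-|I|$ elements in $K\cup Q$. So

$$|(G\cap\Omega)\setminus Q|\le|I|. \tag{8}$$

A *blocker* for $y$ is a subset of $\Omega$, of size at most $j$, that meets every witness for $y$ outside $U_0$. Since $G$ repairs the sample, $G\cap\Omega$ is a blocker for each $y_i$ with $i\in I$.

Start with $X=\emptyset$, and process the indices $i\in I$ in increasing order.

- If $Q\cup V\cup X$ disturbs $y_i$ at $U_0$, skip $i$.
- Otherwise, choose an inclusion-minimal $F_i\subseteq(G\cap\Omega)\setminus(Q\cup V\cup X)$ such that $Q\cup V\cup X\cup F_i$ contains a blocker for $y_i$. Add $F_i$ to $X$.

In the second case, before $F_i$ is added, $y_i$ still has witnesses outside $U_0\cup Q\cup V\cup X$, and their intersection is still $S(y_i)$. So $F_i$ is nonempty. It cannot be a single index, since that index would belong to $G\cap S(y_i)$. Hence $|F_i|\ge2$.

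By (8), the set $I_0$ of indices not skipped has size at most $|I|/2$. By (ii) and monotonicity of $v$, the final set $Q\cup X$ disturbs $y_i$ at $U_1$ for every $i\in I\setminus I_0$. Also $|Q\cup X|\le s_0j$.

*Step 5: A union bound.* Fix $I_0\subset I\subseteq K$ with $|I|=\ell\ge1$ and $|I_0|\le\ell/2$. Condition on the $y_i$ with $i\notin I\setminus I_0$. This fixes $Q$.

Call a sequence $(F_i)_{i\in I_0}$ *admissible for $V$* if

- its members are disjoint nonempty subsets of $\Omega\setminus(Q\cup V)$, whose union $X$ has size at most $\ell$, and
- each $F_i$ is inclusion-minimal subject to $Q\cup V\cup\bigcup_{i'\le i}F_{i'}$ containing a blocker for $y_i$.

For a given $R\subseteq\Omega$, count the pairs consisting of a set $V$ and an admissible sequence with $V\cup X=R$. There are at most $2^\ell$ choices for the sizes $|F_i|$. Recover the sets from last to first. At the step for $i$, the union $Q\cup V\cup\bigcup_{i'\le i}F_{i'}$ is known. By minimality, every blocker for $y_i$ in that union contains $F_i$. Picking the first such blocker in a fixed order leaves at most $j^{|F_i|}$ choices for $F_i$. So there are at most $(2j)^\ell$ pairs.

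For each pair, $P[V=R\setminus X]\le\pi^{-\ell}P[V=R]$. Summing over $R$ shows that the expected number of admissible sequences is at most $(2j/\pi)^\ell$.

The examples $y_i$ with $i\in I\setminus I_0$ are independent of each other and of $V$, $U_1$, and the collection of admissible sequences. For a given sequence, $Q\cup X$ disturbs all of them at $U_1$ with probability at most $(c_1s_0j/(\pi m))^{\ell/2}$.

There are at most $(2j)^\ell$ choices of $(I,I_0)$. So the outcome described in Step 4 has probability at most

$$\sum_{\ell\ge1}\left[\frac{4j^2}\pi\sqrt{\frac{c_1s_0j}{\pi m}}\right]^\ell .$$

The bracket is $O((j/m^{1/8})^{5/2})=o(1)$. The probability in (7) therefore tends to one, which proves (5). ■

### 5.2 Almost All Classifiers Misvalidated

When a few validations may fail, a deletion need only remove most witnesses. The next theorem confines the small deletions that can do so. Its use of a maximal disjoint collection follows the sunflower argument of Erdős and Rado (1960). Let $c=(1-a)/2$.

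**Theorem 6** *Fix $\varphi_0\in(0,1)$ and an integer $J\ge1$. There are constants $w$ and $\kappa>0$, depending only on $a,\theta,\varphi_0,J$, with the following property. Let $|\Omega|\ge J/c$ and $q\le a|\Omega|$. Let $T$ be a random size-$q$ subset of $\Omega$, and let $\mathcal F$ be a family with $P[T\in\mathcal F]=\varphi\ge\varphi_0$. Then there are sets $S\subseteq W\subseteq\Omega$, with $|W|\le w$, such that*

*(a) $(1-\theta)\,\varphi\,(1+|S|)\le A(a)$, and*

*(b) if $G\subseteq\Omega$, $|G|\le J$, $G\cap S=\emptyset$, and $|G\cap W|\le1$, then $P[T\in\mathcal F,\ T\cap G=\emptyset]\ge\kappa$.*

**Proof** For $|G|\le J$,

$$P[T\cap G=\emptyset]\ge(1-a-J/|\Omega|)^J\ge c^J.$$

First consider any family $\mathcal G$ of probability $\psi>0$. Take a maximal collection of disjoint sets $G_1,\dots,G_r$, each of size at most $J$, such that

$$P[T\cap G_i=\emptyset\mid T\in\mathcal G]<\tfrac12P[T\cap G_i=\emptyset].$$

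Let $X$ count the sets $G_i$ that $T$ misses, and let $\mu=EX\ge rc^J$. Missing one of two disjoint sets makes missing the other no more likely, so $\operatorname{Var}X\le\mu$. Since $E[X\mid T\in\mathcal G]\le\mu/2$, also $\operatorname{Var}X\ge\psi\mu^2/4$. Hence $r\le4/(\psi c^J)$.

Let $W(\mathcal G)$ be the union of the $G_i$. Its size is at most $4J/(\psi c^J)$. By maximality,

$$P[T\in\mathcal G,\ T\cap G=\emptyset]\ge\psi c^J/2\quad\text{if }|G|\le J\text{ and }G\cap W(\mathcal G)=\emptyset. \tag{9}$$

Choose an integer $s_1$ with $a^{s_1}<(1-\theta)\varphi_0$, and set $\eta=\theta\varphi_0/s_1$. Define

$$\mathcal F_i=\{T\in\mathcal F:i\notin T\},\qquad S=\{i\in\Omega:P[T\in\mathcal F_i]<\eta\}.$$

Considering any $s\le s_1$ elements of $S$ gives

$$\varphi\le a^s+s\eta\le a^s+\theta\varphi .$$

This is impossible for $s=s_1$. So $|S|<s_1$, and taking $s=|S|$ proves (a).

Let

$$W=S\cup W(\mathcal F)\cup\bigcup_{i\in W(\mathcal F)\setminus S}W(\mathcal F_i).$$

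Each family used here has probability at least $\eta$, so $|W|$ is bounded by a constant $w$.

Take $G$ as in (b). If $G$ misses $W(\mathcal F)$, apply (9) to $\mathcal F$. Otherwise $G\cap W=\{i\}$ for some $i\in W(\mathcal F)\setminus S$, and (9) applies to $\mathcal F_i$ and $G\setminus\{i\}$. In both cases (b) holds with $\kappa=\eta c^J/2$. ■

**Theorem 7** *If $m\to\infty$, $q/m\to\alpha<1$, $k/n\to1$, and $\lambda\to\lambda_0\in(0,\infty)$, then*

$$\limsup\Delta_k\le e^{-\lambda_0/A(\alpha)}.$$

**Proof** Let $\mathcal E$ be the event of at least $k$ misvalidations, and let $\beta=\sqrt{1-k/n}$, so $\beta\to0$.

Suppose $\mathcal E$ holds and $H$ is a random set of size $h$. By Markov's inequality, with probability at least $1-\beta$, all but at most a fraction $\beta$ of the sets $T\subseteq H$ are misvalidated. So we can fix $H$ for which this last event, $\mathcal E'$, satisfies

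$$P[\mathcal E']\ge(1-\beta)P[\mathcal E]. \tag{10}$$

From now on, probabilities over $T$ refer to a uniform $T\subseteq H$.

Fix $b>1$ and an integer $J\ge1$. Let $\varphi_0=\theta/b$, take $w$ and $\kappa$ from Theorem 6, and set

$$u=J(1+w),\qquad\sigma=\theta c^u/2.$$

For large $m$, every set of at most $u$ indices is missed by $T$ with probability at least $c^u$.

*Step 1: The error sets nearly share a small container.* Call the examples in $H$ *confined* if some union $Y$ of sets $B_T$, $T\subseteq H$, satisfies

$$D(Y)\le b\varepsilon\qquad\text{and}\qquad P_T[D(B_T\setminus Y)>\theta\varepsilon]\le\sigma .$$

The empty union is allowed.

Fix examples in $H$ that are not confined, and draw independent sets $T_1,\dots,T_L$. While the union of their error sets has measure at most $b\varepsilon$, each draw adds more than $\theta\varepsilon$ with probability above $\sigma$. So for a suitable constant $L$, the final union has measure above $b\varepsilon$ with probability at least $1/2$.

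On $\mathcal E'$, all $L$ sets pass with probability at least $1-L\beta$, which is at least $3/4$ for large $m$. Thus, on $\mathcal E'$, at least a quarter of the draws produce a union of measure above $b\varepsilon$ that the examples outside $H$ avoid. For any fixed such union, avoidance has probability at most $e^{-\theta b\lambda}$. Hence

$$P[\mathcal E'\text{ and not confined}]\le4e^{-\theta b\lambda}. \tag{11}$$

*Step 2: Many examples have many witnesses.* For $U\subseteq H$ with $|U|\le u$, let

$$\varphi_U(y)=P_T[y\in B_T\mid T\cap U=\emptyset].$$

Call $U$ *rich* if

$$\int\varphi_U(y)\,1\{\varphi_U(y)\ge\varphi_0\}\,dD(y)\ge(1-3\theta)\varepsilon .$$

This depends only on the examples indexed by $H\setminus U$.

Suppose $\mathcal E'$ holds and the examples are confined by $Y$. For large $m$, the fraction of sets $T$ with $D(B_T\cap Y)<(1-\theta)\varepsilon$ is at most $\sigma+\beta\le2\sigma$. Conditional on $T\cap U=\emptyset$, it is at most $\theta$. So

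$$\int_Y\varphi_U\,dD\ge(1-2\theta)\varepsilon .$$

Points of $Y$ with $\varphi_U<\varphi_0$ contribute at most $\varphi_0b\varepsilon=\theta\varepsilon$. Therefore every $U$ of size at most $u$ is rich.

*Step 3: Counting repairs.* Say that $K\subseteq H$ *nearly repairs* the sample if

$$P_T[\text{some conflict }(T,i)\text{ lies in }H\setminus K]\le\beta .$$

Divide one unit of weight equally among the nearly repairing sets of minimum size. Let $\omega(K)$ be the weight given to $K$.

For $|K|\le J$, let $\mathcal E_K$ be the event that $K$ nearly repairs the sample and every $U$ with $K\subseteq U\subseteq H$ and $|U|\le u$ is rich. This event depends only on the examples indexed by $H\setminus K$. By (10), (11), and Step 2,

$$P[\mathcal E_K]\ge(1-\beta)P[\mathcal E]-4e^{-\theta b\lambda}. \tag{12}$$

Fix $K=\{i_1,\dots,i_j\}$ with $j\le J$. Fix the examples in $H\setminus K$, with $\mathcal E_K$ holding. Set $U_0=K$ and reveal $Z_{i_1},\dots,Z_{i_j}$ in order.

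At step $\ell$, let $\phi_\ell=\varphi_{U_{\ell-1}}(Z_{i_\ell})$. Stop if $\phi_\ell<\varphi_0$. Otherwise, apply Theorem 6 with $\Omega=H\setminus U_{\ell-1}$ to the family

$$\{T\subseteq\Omega:Z_{i_\ell}\in B_T\},$$

which has probability $\phi_\ell$. This gives sets $S_\ell\subseteq W_\ell$. Put $U_\ell=U_{\ell-1}\cup W_\ell$, and note that $|U_\ell|\le u$.

Suppose all $j$ steps are completed, and let $G$ be a nearly repairing set with $|G|\le j$. For each $\ell$, the set $G$ must contain $i_\ell$, an element of $S_\ell$, or two elements of $W_\ell$. If it did not, Theorem 6(b) would give conflicts $(T,i_\ell)$ in $H\setminus G$ for a fraction at least $c^u\kappa$ of the sets $T$. For large $m$, that exceeds $\beta$.

The $j$ sets $\{i_\ell\}\cup W_\ell$ are disjoint. So $G$ has exactly one element in each, and that element belongs to $\{i_\ell\}\cup S_\ell$. Thus $K$ has minimum size, and Theorem 6(a) gives

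$$\omega(K)\ge\prod_{\ell=1}^j\frac1{1+|S_\ell|}\ge\prod_{\ell=1}^j\frac{(1-\theta)\phi_\ell}{A(a)}.$$

If the process stops, use the lower bound zero.

Each $U_{\ell-1}$ is rich and is determined before $Z_{i_\ell}$ is revealed. Integrating from the last step to the first shows that, on $\mathcal E_K$,

$$E[\omega(K)\mid Z_i,\ i\in H\setminus K]\ge\left(\frac{(1-4\theta)\varepsilon}{A(a)}\right)^j .$$

The weights sum to one, and $\binom hj\varepsilon^j\to((1-\theta)\lambda_0)^j/j!$. Together with (12), this gives

$$\limsup P[\mathcal E]\le4e^{-\theta b\lambda_0}+\left[\sum_{j=0}^J\frac1{j!}\left(\frac{(1-\theta)(1-4\theta)\lambda_0}{A(a)}\right)^j\right]^{-1}.$$

Let $J\to\infty$ and $b\to\infty$, then $\theta\to0$, and then $a\to\alpha$. ■

### 5.3 Arbitrary Training Set Sizes

The main result places no restriction on $q/m$.

**Theorem 8** *Consider any sequence of parameters $(m,q,k,\varepsilon)$ with $p\to\infty$.*

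*(a) If $k/n\to1$, then $\Delta_k=(1-\varepsilon)^M+o(1)$.*

*(b) If $\varepsilon p=o(p^{1/8})$, then $\Delta_n=(1-\varepsilon)^{(1-o(1))M}$.*

**Proof** Theorem 3 gives the lower bounds. For the upper bounds, pass to a subsequence on which $\varepsilon p\to t\in[0,\infty]$ and $q/m\to\alpha\in[0,1]$.

If $t=0$, then $(1-\varepsilon)^M\to1$, which proves (a), and Theorem 4 proves (b). If $t=\infty$, then (1) proves (a). If $0<t<\infty$, then (b) follows from (a), because $p\le M<ep$. So it remains to prove (a) for $0<t<\infty$ and (b) for $t=\infty$.

For $\alpha<1$, these are Theorems 7 and 5, respectively, combined with $M/m\to1/A(\alpha)$.

For $\alpha=1$, fix an integer $L\ge2$. Consider only the sets $T$ that contain a set $F$ of $m-Lp$ indices. Given the examples in $F$, these sets form a scheme with $Lp$ examples and the original validation sets of size $p$. Averaging over $F$, as in (10), gives

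$$(1-\beta)\,\Delta_k(m,q,\varepsilon)\le\Delta_{k'}(Lp,(L-1)p,\varepsilon),$$

where $\beta=\sqrt{1-k/n}$ and $k'=\lceil(1-\beta)\binom{Lp}p\rceil$. In case (b), $\beta=0$.

Apply Theorem 7 or Theorem 5 to the right side. Since $A(1-1/L)=L(1-1/L)^{L-1}$, the resulting bound is

$$\exp\left(-(1-o(1))\,\varepsilon p\,(1-1/L)^{-(L-1)}\right).$$

As $L\to\infty$, the factor $(1-1/L)^{-(L-1)}$ tends to $e$. Since $M<ep$, this completes the proof. ■

## 6. Analysis

Let

$$\varepsilon_k(\delta)=\inf\{\varepsilon:\Delta_k(m,q,\varepsilon)\le\delta\}$$

be the best error bound that holds for every scheme with confidence $1-\delta$.

For $k\le n/2$ and $\delta<1/22$, Theorem 1 and (1) give

$$1-\left(\frac{22k\delta}n\right)^{1/p}\le\varepsilon_k(\delta)\le1-\left(\frac{k\delta}n\right)^{1/p}.$$

This range includes uniform validation. It also includes Bax's choice $q=m/2$ with any nonempty retained set. A larger improvement of those compression bounds must use more information than the number of misvalidated classifiers.

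Now let $p\to\infty$. Suppose either that $\delta$ is fixed and $k/n\to1$, or that $k=n$ and $\ln(1/\delta)=o(p^{1/8})$. Theorem 8 gives

$$\varepsilon_k(\delta)=(1+o(1))\frac{\ln(1/\delta)}M,$$

whereas (1) gives $(1+o(1))\ln(1/\delta)/p$. So the overlap improves the error bound by the factor $M/p$ asymptotically, and by no more. Table 1 shows some values.

| $q$ | $p$ | Edge size $s$ | $M$ | $M/p$ |
|---|---|---|---|---|
| 250 | 750 | 1 | 1000 | 1.33 |
| 500 | 500 | 2 | 999 | 2.00 |
| 750 | 250 | 4 | 591.4 | 2.37 |
| 800 | 200 | 5 | 487.1 | 2.44 |
| 900 | 100 | 10 | 256.8 | 2.57 |

Table 1: Effective Numbers of Validation Examples for $m=1000$

The example in Theorem 3 explains the constant $e$. A given validation detects an edge when exactly one of its examples is held out. For the worst edge size, this has probability $p/M$, which is close to $1/e$ when $p$ and $m/p$ are both large. The full collection of validations detects every edge.

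## 7. Discussion

The improved bounds say that if every validation passes, then some of the classifiers are accurate. They do not say which ones. Theorem 4 controls the average classifier, but its tail bound decays only like $1/(\varepsilon M)$. It would be useful to find conditions, checkable with unlabeled inputs, under which a specified classifier inherits the exponential bound.

The transition between Theorems 1 and 8 remains open. The examples give

$$\Delta_k\ge\max\left\{\frac1{11}\min\{1,(1-k/n)\delta_0\},\ (1-\varepsilon)^M\right\}.$$

We have no matching upper bound when $\varepsilon p$ is large and $1-k/n$ is exponentially small in $\varepsilon p$.

Finally, the condition $\varepsilon p=o(p^{1/8})$ comes from the union bound in Theorem 5, and perhaps $\varepsilon\to0$ suffices. The exact inequality $\Delta_n\le(1-\varepsilon)^M$ is false in general. For example, let $q=1$ and $m\ge3$, let inputs be fair bits, and let each classifier be correct only on the value of its training input. Every classifier has error $1/2$, and all of them pass with probability $2^{1-m}$, which is twice $(1/2)^M$.
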